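\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{thmtools}
\usepackage{thm-restate}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bPi}{\mathbf{\Pi}}
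\newcommand{\bSigma}{\mathbf{\Sigma}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\cost}{cost}

\title{On Socially Fair Low-Rank Approximation\\ from One SVD and a Grid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Socially fair low-rank approximation asks for a $k$-dimensional subspace that minimizes the largest reconstruction error among $\ell$ groups of data points.
Song, Vakilian, Woodruff, and Zhou gave a randomized $(1+\eps)$-approximation whose runtime is $2^{\poly(\ell,k,1/\eps)}$ times a fixed polynomial in the input size, using sketching and a solver for real polynomial systems.
We give a short and elementary proof of their theorem.
The algorithm computes one singular value decomposition, places a grid around each of the leading scaled singular vectors, and returns the best span of $k$ grid points.
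It is deterministic, and its approximation guarantee needs nothing deeper than the Eckart--Young theorem.
\end{abstract}

\section{Introduction}
A common first step in data analysis is to replace the rows of a matrix $\bA\in\R^{n\times d}$ by their projections onto a $k$-dimensional subspace.
If the aim is to minimize the total squared error, the best subspace can be read off from the singular value decomposition (SVD) of $\bA$.

\paragraph{Algorithmic fairness.}
A subspace with small total error may still represent one part of the population much worse than another~\cite{STMSV18}.
The \emph{socially fair} objective therefore judges a subspace by the group that it serves worst.
The rows of $\bA$ are divided into groups $\bA^{(1)}\in\R^{n_1\times d},\ldots,\bA^{(\ell)}\in\R^{n_\ell\times d}$, where $n=\sum_i n_i$.
For a matrix $\bW$ with $d$ columns, $\bW^\dagger\bW$ is the orthogonal projection onto its row space, and we set
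\[
\cost(\bW)=\max_{i\in[\ell]}\|\bA^{(i)}-\bA^{(i)}\bW^\dagger\bW\|_F,
\qquad
\OPT=\min_{\bW\in\R^{k\times d}}\cost(\bW).
\]
Song, Vakilian, Woodruff, and Zhou~\cite{SVWZ24} deduced from known results on subspace approximation that this problem is NP-hard to approximate within any constant factor.
Their main algorithmic result~\cite[Theorem~1.3]{SVWZ24} is that a $(1+\eps)$-approximation can nevertheless be found, with probability at least $\frac23$, in time $\frac1\eps\poly(n)\cdot(2\ell)^{\calO(N)}$ for some $N=\poly(\ell,k,\frac1\eps)$.
Since the input must be read, the factor $\poly(n)$ is understood to absorb $d$ and the bit length of the entries.

\subsection{Our Contributions and Technical Overview}
We give an elementary proof of that theorem, in the following deterministic form.

\begin{restatable}{theorem}{thmmain}
\label{thm:main}
There is a deterministic algorithm that, given $\bA^{(1)},\ldots,\bA^{(\ell)}$, an integer $k\ge1$, and $\eps\in(0,1)$, returns $\widetilde{\bV}\in\R^{k\times d}$ with
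\[
\cost(\widetilde{\bV})\le(1+\eps)\cdot\OPT.
\]
Its runtime is $\poly(n,d)\cdot2^{\calO(N)}$, where $N=\frac{k^2\ell}{\eps}\log\frac{2k\ell}{\eps}$.
\end{restatable}

The proof has two steps.
First, some near-optimal subspace lies in the span of the top $m=\calO(k\ell/\eps)$ right singular vectors of $\bA$.
This leaves a search problem with few parameters.
However, an $\eps$-net of subspaces does not solve it.
Tilting a subspace by an angle $\eps$ can change its cost by about $\eps\|\bA\|_2$, which may be arbitrarily larger than $\OPT$.

The second step discretizes the \emph{residual} instead of the subspace.
In the coordinates of the top $m$ singular vectors, the data is a known diagonal matrix $\bSigma$, and its projection onto the near-optimal subspace is an unknown matrix $\bM$ of rank at most $k$.
Although $\bM$ may be huge, it is within $2\sqrt{\ell}\cdot\OPT$ of $\bSigma$, simply because it approximates every group well.
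A grid centered at $\bSigma$, of size depending only on $\ell$, $k$, and $\eps$, therefore locates $\bM$ to within a small fraction of $\OPT$.
Rounding $\bM$ to the grid can raise its rank, so we keep only the rounded versions of at most $k$ rows, chosen to span the largest volume.

\paragraph{Comparison with the earlier proof.}
The argument in~\cite{SVWZ24} applies a random affine embedding, encodes pseudoinverses and orthonormality as polynomial constraints, and searches over the optimal value.
It relies on decision procedures for real polynomial systems~\cite{Ren92,BPR96} and on a lower bound for the nonzero minimum of a polynomial on a semialgebraic set~\cite{JPT13}.
None of these is used here, and neither is any lemma of~\cite{SVWZ24}.\footnote{An independent proof is useful for a second reason. As printed in the arXiv version, the test in Algorithm~1 of~\cite{SVWZ24} projects each group onto a column space of its own. For $k=1$, $\bA^{(1)}=(1,0)$, and $\bA^{(2)}=(0,1)$, it is satisfiable for every threshold $\alpha\ge0$, whereas $\OPT=1/\sqrt2$. That step therefore appears to need an amendment.}
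For a fixed number of groups, the exponent also drops from $\calO(k^3/\eps^2)$ to $\calO(\frac{k^2}{\eps}\log\frac{2k}{\eps})$.
We do not revisit the hardness or bicriteria results of that paper.

\subsection{Related Work}
Fair PCA was introduced by Samadi et al.~\cite{STMSV18}, who used semidefinite programming to match the optimal value with $\ell-1$ extra dimensions.
Tantipongpipat et al.~\cite{TSSMV19} reduced the number of extra dimensions to $\calO(\sqrt{\ell})$, and to zero for two groups.
For rank exactly $k$, they also gave an algebraic algorithm whose runtime is a polynomial of degree growing with $k$ and $\ell$.
Gorantla et al.~\cite{GGDL22} treated socially fair subspace clustering, with an approximation factor that grows with $\ell$.
More recently, Fries et al.~\cite{FRBP26} studied the robustness of worst-case low-rank approximations across domains.
We know of no earlier proof of the theorem of~\cite{SVWZ24} other than the one given there, which follows the approach of~\cite{RSW16} to weighted low-rank approximation.

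The tools that we combine are all established.
Truncating the SVD after $\calO(k/\eps)$ terms is the dimensionality reduction of Feldman, Schmidt, and Sohler~\cite{FSS13} and Cohen et al.~\cite{CEMMP15}, and Lemma~\ref{lem:reduce} adapts their idea to several groups.
Lemma~\ref{lem:volume} is Auerbach's classical maximum-volume argument.
It is also known through barycentric spanners~\cite{AK04}, and it has been applied to low-rank approximation in, e.g.,~\cite{GT01,CGKLPW17}.
Grids whose scale comes from a crude approximate solution are familiar from clustering~\cite{HM04}.

The closest algorithm to ours is the coreset-guess-solve framework of Bhaskara et al.~\cite{BMPVW25} for constrained subspace approximation, which also truncates the SVD and then enumerates a net.
Their net is scaled to the norms of the data, so it incurs an additive error proportional to $\|\bA\|_F^2$.
Centering the grid at the data and scaling it to the residual is what gives relative error here.

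\subsection{Preliminaries}
We write $[n]=\{1,\ldots,n\}$, and $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Frobenius and spectral norms.
Vectors are rows, and all projections are orthogonal.
The singular values of $\bT$ are $\sigma_1(\bT)\ge\sigma_2(\bT)\ge\cdots$, with $\sigma_j(\bT)=0$ for $j>\rank(\bT)$, and we abbreviate $\sigma_j=\sigma_j(\bA)$.
We write $\bM_J$ for the rows of $\bM$ indexed by $J$.
For $\bB\in\R^{n\times d}$, we write $\bB^{(i)}$ for the rows that correspond to group $i$.

\begin{theorem}[Eckart--Young~\cite{EY36}]
\label{thm:ey}
If $\rank(\bX)\le k$, then $\|\bT-\bX\|_F^2\ge\sum_{j>k}\sigma_j(\bT)^2$.
Equality holds when $\bX$ is obtained by projecting the rows of $\bT$ onto its top $k$ right singular vectors.
\end{theorem}

The cost of $\bW$ depends only on its row space.
Thus $\OPT$ is the minimum of $\cost(\bP)$ over the compact set of projections $\bP$ of rank at most $k$.
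Since a projection sends each row to the nearest point of the subspace,
\begin{equation}
\label{eq:nearest}
\cost(\bW)\le\max_{i\in[\ell]}\|\bA^{(i)}-\bB^{(i)}\|_F
\quad\text{whenever the rows of $\bB$ lie in the row space of $\bW$.}
\end{equation}
Every projection $\bP$ satisfies $\cost(\bP)\le\|\bA-\bA\bP\|_F\le\sqrt{\ell}\cdot\cost(\bP)$.
Minimizing over those of rank at most $k$ and applying Theorem~\ref{thm:ey} gives
\begin{equation}
\label{eq:scale}
\OPT\le\tau\le\sqrt{\ell}\cdot\OPT,
\qquad\text{where }\tau=\Big(\sum_{j>k}\sigma_j^2\Big)^{1/2}.
\end{equation}
In Section~\ref{sec:lra} we count arithmetic operations and, as usual, treat the SVD as a polynomial-time primitive.
Appendix~\ref{app:bits} checks that the result also holds in the bit model.

\section{Socially Fair Low-Rank Approximation}
\label{sec:lra}
This section proves Theorem~\ref{thm:main}.
If $\rank(\bA)\le k$, then a basis for the row space of $\bA$, padded with zero rows, has cost zero.
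We therefore assume that $\rank(\bA)>k$, so that $\tau>0$, and run Algorithm~\ref{alg:main}.

\begin{algorithm}[H]
\caption{Grid search for fair low-rank approximation}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE{Groups $\bA^{(1)},\ldots,\bA^{(\ell)}$ stacked into $\bA$, an integer $1\le k<\rank(\bA)$, and $\eps\in(0,1)$}
\ENSURE{$\widetilde{\bV}\in\R^{k\times d}$ with $\cost(\widetilde{\bV})\le(1+\eps)\cdot\OPT$}
\STATE{Compute the singular values $\sigma_j$ and right singular vectors $\bv_j$ of $\bA$, and $\tau$ as in \eqref{eq:scale}}
\STATE{$m\gets\min\left\{\rank(\bA),\,k+\left\lceil\frac{k\ell}{\eps}\right\rceil\right\}$, \quad $\delta\gets\frac{\eps\tau}{4mk\sqrt{\ell}}$, \quad $R\gets\frac{8mk\ell}{\eps}$}
\STATE{$\calL\gets\left\{\sigma_j\bv_j+\delta\sum_{t=1}^m z_t\bv_t\;:\;j\in[m],\ \bz\in\mathbb{Z}^m,\ \|\bz\|_\infty\le R\right\}$}
\STATE{Among all $k\times d$ matrices whose rows belong to $\calL$, return one of least cost}
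\end{algorithmic}
\end{algorithm}

Let $\bU\bSigma\bV$ be the SVD of $\bA$ truncated after $m$ terms.
Thus $\bU\in\R^{n\times m}$ has orthonormal columns, $\bSigma=\operatorname{diag}(\sigma_1,\ldots,\sigma_m)$, and $\bV\in\R^{m\times d}$ has orthonormal rows $\bv_1,\ldots,\bv_m$.
The projection $\bPi=\bV^\top\bV$ satisfies $\bA\bPi=\bU\bSigma\bV$, and $\|\bU\bX\bV\|_F=\|\bX\|_F$ for all $\bX\in\R^{m\times m}$.

\subsection{Dimensionality Reduction}
We first show that little is lost by projecting an optimal subspace into the span of $\bv_1,\ldots,\bv_m$.

\begin{lemma}
\label{lem:reduce}
There is a projection $\bQ$ of rank at most $k$ with $\bQ=\bPi\bQ\bPi$ and $\cost(\bQ)\le(1+\frac\eps2)\cdot\OPT$.
\end{lemma}
\begin{proof}
Let $\bP$ be an optimal projection, and let $\bQ$ be the projection onto the row space of $\bP\bPi$.
Then $\rank(\bQ)\le k$ and $\bQ=\bPi\bQ\bPi$.
Fix a group $i$, and put $\bT=\bA^{(i)}(\bI-\bPi)$ and $\bX=\bA^{(i)}\bP(\bI-\bPi)$.
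Splitting each row along $\bPi$ and $\bI-\bPi$ gives
\begin{align*}
\|\bA^{(i)}-\bA^{(i)}\bP\bPi\|_F^2&=\|(\bA^{(i)}-\bA^{(i)}\bP)\bPi\|_F^2+\|\bT\|_F^2,\\
\|\bA^{(i)}-\bA^{(i)}\bP\|_F^2&=\|(\bA^{(i)}-\bA^{(i)}\bP)\bPi\|_F^2+\|\bT-\bX\|_F^2.
\end{align*}
As $\rank(\bX)\le k$, Theorem~\ref{thm:ey} shows that $\|\bT\|_F^2-\|\bT-\bX\|_F^2\le k\|\bT\|_2^2$.
As $\bT$ is a submatrix of $\bA(\bI-\bPi)$, we have $\|\bT\|_2\le\sigma_{m+1}$.
Hence \eqref{eq:nearest}, applied with $\bB=\bA\bP\bPi$, yields
\[
\cost(\bQ)^2\le\OPT^2+k\sigma_{m+1}^2.
\]
If $m=\rank(\bA)$, then $\sigma_{m+1}=0$.
Otherwise $m-k\ge\frac{k\ell}{\eps}$, and by \eqref{eq:scale},
\[
\frac{k\ell}{\eps}\cdot\sigma_{m+1}^2\le\sigma_{k+1}^2+\cdots+\sigma_m^2\le\tau^2\le\ell\cdot\OPT^2.
\]
In both cases $k\sigma_{m+1}^2\le\eps\cdot\OPT^2$, and the claim follows from $\sqrt{1+\eps}\le1+\frac\eps2$.
\end{proof}

\subsection{\texorpdfstring{$(1+\eps)$}{(1+eps)}-Approximation by Grid Search}
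To keep rounding errors from being amplified, we use the following classical fact.

\begin{lemma}
\label{lem:volume}
If $\bM\in\R^{m\times m}$ has rank $r$, then $\bM=\bC\bM_J$ for some set $J\subseteq[m]$ of size $r$ and some $\bC\in[-1,1]^{m\times r}$.
\end{lemma}
\begin{proof}
For $r=0$ take $J=\emptyset$.
Otherwise, choose $r$ rows that span a parallelepiped of the largest $r$-dimensional volume.
They form a basis of the row space.
If a row of $\bM$ has coefficient $c$ on one of these basis rows, then substituting it for that basis row multiplies the volume by $|c|$.
By maximality, $|c|\le1$.
\end{proof}

We can now show that one of the candidates is good.

\begin{lemma}
\label{lem:correct}
The output of Algorithm~\ref{alg:main} has cost at most $(1+\frac{3\eps}{4})\cdot\OPT$.
\end{lemma}
\begin{proof}
Take $\bQ$ from Lemma~\ref{lem:reduce} and let $\bM=\bSigma\bV\bQ\bV^\top$.
Then $\rank(\bM)\le k$ and $\bA\bQ=\bA\bPi\bQ\bPi=\bU\bM\bV$.
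Consequently $\bU(\bSigma-\bM)\bV=(\bA-\bA\bQ)\bPi$, and by \eqref{eq:scale},
\[
\|\bM-\bSigma\|_F\le\|\bA-\bA\bQ\|_F\le\sqrt{\ell}\cdot\cost(\bQ)\le2\sqrt{\ell}\cdot\tau=R\delta.
\]
Round each entry of $(\bM-\bSigma)/\delta$ toward zero to obtain an integer matrix $\bZ$ with entries in $[-R,R]$, and put $\widehat{\bM}=\bSigma+\delta\bZ$.
Every row of $\widehat{\bM}\bV$ belongs to $\calL$, and every entry of $\bM-\widehat{\bM}$ has magnitude at most $\delta$.

Write $\bM=\bC\bM_J$ as in Lemma~\ref{lem:volume}, and let $\bW=\widehat{\bM}_J\bV$, which consists of at most $k$ vectors from $\calL$.
Each entry of the $m\times m$ matrix $\bC(\bM_J-\widehat{\bM}_J)$ has magnitude at most $k\delta$, so
\begin{equation}
\label{eq:round}
\|\bA\bQ-\bU\bC\bW\|_F=\|\bC(\bM_J-\widehat{\bM}_J)\|_F\le mk\delta=\frac{\eps\tau}{4\sqrt{\ell}}\le\frac\eps4\cdot\OPT.
\end{equation}
By \eqref{eq:nearest} with $\bB=\bU\bC\bW$ and the triangle inequality in each group,
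\[
\cost(\bW)\le\cost(\bQ)+\|\bA\bQ-\bU\bC\bW\|_F\le\left(1+\frac{3\eps}{4}\right)\cdot\OPT.
\]
Padding $\bW$ to $k$ rows with arbitrary vectors from $\calL$ cannot increase its cost, and the result is one of the matrices that the algorithm examines.
\end{proof}

It remains to count the candidates.

\begin{lemma}
\label{lem:time}
Algorithm~\ref{alg:main} uses one SVD and $nd\cdot\left(\frac{2k\ell}{\eps}\right)^{\calO(k^2\ell/\eps)}$ further operations.
\end{lemma}
\begin{proof}
Let $K=\frac{k\ell}{\eps}>1$, so that $m\le3K$ and $R\le24K^2$.
The number of candidates is
\[
|\calL|^k\le\big(m(2R+1)^m\big)^k=(2K)^{\calO(kK)}.
\]
Since $k<m\le n$, forming a candidate and computing its cost by Gram--Schmidt takes $\calO(ndk)$ operations.
\end{proof}

Lemmas~\ref{lem:correct} and~\ref{lem:time} together establish the theorem:
\thmmain*

\section{Conclusion}
One SVD of the pooled data supplies all that is needed to approximate the fair optimum by enumeration: a small subspace in which to search, a center for the grid, and its scale.
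The runtime is exponential in both $k$ and $\ell$, and in the hard instances of~\cite{SVWZ24} these two parameters grow together.
It would be interesting to find an equally simple $(1+\eps)$-approximation whose runtime is polynomial in $k$ when $\ell$ and $\eps$ are fixed.

\appendix

\section{Finite Precision}
\label{app:bits}
We check that for a rational input of total bit length $L$, Theorem~\ref{thm:main} holds with $\poly(L)\cdot2^{\calO(N)}$ bit operations.
After clearing denominators and decreasing $\eps$ by at most a factor of two, we may assume that $\bA$ and $1/\eps$ are integral.
Gaussian elimination detects and solves the case $\rank(\bA)\le k$.

\paragraph{Approximate grid points suffice.}
Replace each vector of $\calL$ by a rational vector within Euclidean distance $\delta$ of it.
The matrix $\bW$ in the proof of Lemma~\ref{lem:correct} then becomes a matrix $\bW'$ with
\[
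\|\bU\bC(\bW-\bW')\|_F\le\|\bC\|_F\cdot\|\bW-\bW'\|_F\le\sqrt{mk}\cdot\sqrt{k}\,\delta\le mk\delta.
\]
This at most doubles the bound in \eqref{eq:round}, so $\cost(\bW')\le(1+\eps)\cdot\OPT$.
The squared cost of a rational candidate is computed exactly, in polynomial time, by Gaussian elimination.

\paragraph{Computing the grid points.}
It is standard that the values $\sigma_j$ and vectors $\bv_j$ of some SVD of $\bA$ can be approximated to within $2^{-b}$ in deterministic time $\poly(L,b)$, and that every nonzero $\sigma_j$ is at least $2^{-\poly(L)}$.
It follows that $\delta\ge\eps\cdot2^{-\poly(L)}$, so precision $b=\poly(L,\log\frac1\eps)$ gives every vector of $\calL$ to within $\delta$, as required.

For completeness, here is one way to obtain the standard facts.
The characteristic polynomial of $\bA^\top\bA$ has integer coefficients of $\poly(L)$ bits.
By univariate root isolation and separation~\cite[Chapter~10]{BPR06}, its roots and their multiplicities can be computed in time polynomial in $L$ and the number of bits requested, and distinct roots differ by at least $2^{-\poly(L)}$.
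Its nonzero roots are also at least $2^{-\poly(L)}$.
The projection onto the eigenspace of a root $\lambda$ is
\[
\bE=\prod_{\mu\ne\lambda}\frac{\bA^\top\bA-\mu\bI}{\lambda-\mu},
\]
where $\mu$ ranges over the other distinct roots, so it can be evaluated with a loss of $\poly(L)$ bits.
A nonzero projection has trace at least one, so we can find an index $t$ with $E_{t,t}\ge\frac1{2d}$.
Output the unit vector $\bv$ obtained by dividing row $t$ of $\bE$ by $\sqrt{E_{t,t}}$, and replace $\bE$ by the projection $\bE-\bv^\top\bv$.
Repeating this as many times as the multiplicity of $\lambda$ gives an orthonormal basis of the eigenspace.
Each of these at most $d$ steps magnifies errors by a factor of at most $\poly(d)$, so a working precision of $\poly(L,b)$ bits is enough.

\end{document}
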